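# Sharp rates for the failure of prediction-optimal tuning in Gaussian neighborhood selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso penalty that is best for prediction is a poor choice for learning a Gaussian graphical model. The known finite-sample bound for this failure covers only large samples and nodes of logarithmic degree. We determine its rate. Consider a node with $s=o(p)$ neighbors among $p$ variables, with fixed condition number $\kappa$. Once $n\gg s\log(p/s)$, the prediction oracle recovers the neighborhood with probability at most $\binom{p-1}{s}^{-(1-o(1))/\kappa}$, and this exponent is optimal. A fixed power of the bound holds at every sample size, including under linear sparsity. Approximate recovery also fails: the oracle makes at least of order $s/\kappa$ selection errors. No condition on signal strength is needed.

## 1 Introduction

Lasso-based graph estimators require a penalty, which is often chosen to make the prediction error small. The ideal version of this rule is the *prediction oracle*, which minimizes the true out-of-sample risk. Meinshausen and Bühlmann [11] showed by example that it selects the wrong neighborhood. Lyu, Tai, Kolar and Aragam [9, Theorem 1] treated general covariance matrices with condition number $\kappa$, and bounded the probability of recovering a neighborhood of size $s$ by

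$$O\Big(2^s\big(p^{-\Omega(1/\kappa)}+sp\,e^{-\Omega(n/(s^2\kappa^6))}\big)\Big).\tag{1}$$

This bound worsens as $s$ grows. It is informative only if $s\lesssim(\log p)/\kappa$ and $n\gtrsim s^2\kappa^6(s+\log p)$. It leaves open whether the oracle can succeed for larger degrees, for smaller samples, or up to a few errors. Our answer is the following:

> *For well-conditioned designs and at every sample size, the oracle's chance of finding the neighborhood is at most a constant times a fixed power of the chance of guessing it.*

**Contributions.**

1. We replace (1) by a bound whose exponent grows with $s$, and give bounds valid for all $n$ (Theorem 1, Section 4).
2. We show that the oracle makes at least of order $s/\kappa$ errors (Theorem 3, Section 4).
3. We compute the limiting recovery probability for every covariance matrix, which shows that our exponent is optimal (Theorem 4, Section 4).
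4. We derive consequences for undirected and directed graphs (Corollaries 5 and 6, Section 5).

## 2 Gaussian graphical models and structure learning

Let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $\Sigma\succ0$. Its graph joins $i$ and $j$ when $(\Sigma^{-1})_{ij}\ne0$. The neighbors of a node are exactly the variables with nonzero coefficients in its population regression on the other nodes. Structure learning asks for the support of this regression, whereas prediction only asks for coefficients that are close in norm. A penalty large enough to remove every false neighbor also shrinks all $s$ true coefficients. The two goals therefore conflict more as $s$ grows.

## 3 Related work

The closest result is (1). From its proof we take two ideas: inspecting the Lasso path next to the oracle penalty, and showing that the path is almost tangent there to a level set of the risk. Earlier, Leng, Lin and Wahba [6] bounded the recovery probability away from one for orthogonal designs.

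Recent work proves inconsistency in fixed dimension for $K$-fold cross-validation [2], and for approximate cross-validation of the graphical Lasso [8]. These results do not give a rate in $s$ and $p$. For independent predictors in the proportional limit, Su, Bogdan and Candès [13] quantify false discoveries along the path, and Zhu and Jiang [16] compare optimal and cross-validated penalties. Wainwright [15] gives sample-size thresholds for deterministic penalties. Our upper bounds are nonasymptotic, allow correlated designs, and also apply when some other penalty recovers the support.

The Lasso path can have exponentially many pieces [10], although it has polynomially many after smoothing [7, 12]. The argument in [12] counts zero crossings. Our main lemma is a weighted count of sign patterns on one support, based on the classical arguments of Crofton and of Kac and Rice (see [1]).

## 4 Main results

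### 4.1 Neighborhood selection

Let $\mathbf X$ have $n$ independent $\mathcal N(0,\Sigma)$ rows, with columns $\mathbf X_j$. The target is $y=\mathbf X_p$, and $\Gamma$ is the covariance of the other $p-1$ variables. Let $\theta^*$ be the population regression vector and $S$ its support. We assume $1\le|S|\le p-2$. Let $\kappa$ be any upper bound on the condition number of $\Gamma$, for example that of $\Sigma$. Put

$$s=|S|,\qquad m=p-1-s,\qquad k=s/\kappa .$$

The Lasso and its risk on an independent $Y\sim\mathcal N(0,\Sigma)$ are

$$\hat\theta^\lambda=\arg\min_\theta\frac1{2n}\Big\|y-\sum_{j<p}\theta_j\mathbf X_j\Big\|_2^2+\lambda\|\theta\|_1,\qquad R(\lambda)=\mathbb E_Y\Big(Y_p-\sum_{j<p}\hat\theta^\lambda_jY_j\Big)^2 .$$

Write $\hat S^\lambda$ for the support of $\hat\theta^\lambda$. An *oracle penalty* is any minimizer $\lambda_*$ of $R$ on $(0,\infty)$. We study

$$P_n=\Pr\big(\hat S^{\lambda_*}=S\text{ for some oracle penalty }\lambda_*\big).$$

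Let $Z$ be standard normal and $\psi(x)=\Pr(|Z|\le x)$. The relevant rate is

$$\Lambda(a,b)=\inf_{x>0}\Big\{\frac{ax^2}2-b\log\psi(x)\Big\},\qquad \Lambda=\Lambda(k,m).$$

By Lemma 7 below,

$$\Lambda\ge\frac k2\log\Big(1+\frac mk\Big),\qquad \Lambda\ge\frac1{2\kappa}\log\binom{p-1}{s},\qquad \Lambda\sim k\log\frac mk\ \text{ as }\frac mk\to\infty.\tag{2}$$

In particular, $\Lambda\sim\kappa^{-1}\log\binom{p-1}{s}$ when $\kappa$ is fixed and $s=o(p)$. Throughout, $C$ and $c$ denote positive universal constants.

### 4.2 Inconsistency of the prediction oracle

**Theorem 1.**

(a) *For every $n$,*
$$P_n\le Cp^5e^{-\Lambda/2}.$$

(b) *If $s\le m$, then for every $n$,*
$$P_n\le C\binom{p-1}{s}^{-1/(8\kappa)}\ \text{ if } s\ge40\kappa,\qquad P_n\le C2^sp^{-cs/\kappa^2}\ \text{ if } s<40\kappa .$$

(c) *If $s\le m$, $\eta\in(0,1)$ and $n\ge C\eta^{-2}\kappa^2s\log(ep/s)$, then*
$$P_n\le C\eta^{-3/2}\,s\,e^{-(1-\eta)\Lambda}.$$

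Part (c) with $\eta=1/2$ gives $Cs\binom{p-1}{s}^{-1/(4\kappa)}$. This implies (1), which for suitable constants is vacuous outside the range of (c). Part (b) gives the statement in the introduction.

**Corollary 2.** *If $s\le m$, then $P_n\le C^{\kappa}\binom{p-1}{s}^{-c/\kappa^2}$ for every $n$.*

The next theorem shows that the oracle does not even come close to $S$.

**Theorem 3.** *If $C\kappa\le s\le m$, then for every $n$,*
$$\Pr\big(|\hat S^{\lambda_*}\triangle S|\le cs/\kappa\text{ for some oracle penalty}\big)\le Ce^{-\Lambda/8}.$$
*If also $k\to\infty$ and $m/k\to\infty$, then for fixed $\gamma\in(0,1)$ the probability of at most $\gamma s/(2\kappa+1)$ errors tends to zero, uniformly in $n$.*

Finally, we identify the large-sample limit.

**Theorem 4.** *Fix $\Sigma$. Put $q=\operatorname{sign}(\theta_S^*)$, $u=\Gamma_S^{-1/2}q$ and $a=\Gamma_{S^cS}\Gamma_S^{-1}q$. Let $\xi\sim\mathcal N(0,\Gamma_{S^c}-\Gamma_{S^cS}\Gamma_S^{-1}\Gamma_{SS^c})$ be independent of $Z$. Then*
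$$\lim_{n\to\infty}P_n=\Pr\big(\big\|\,\|u\|_2\,\xi+Za\,\big\|_\infty\le Z\big)\le\Psi:=\mathbb E\,\psi(Z_+/\sqrt k)^m,$$
*with equality when $\Gamma=\operatorname{diag}(\kappa I_s,I_m)$, the first block corresponding to $S$. Moreover,*
$$c(1+\Lambda)^{-1/2}e^{-\Lambda}\le\Psi\le e^{-3\Lambda/4}.$$

Thus no bound that is uniform in $\Gamma$ and valid for all large $n$ can improve the leading exponent $\Lambda$ of Theorem 1(c).

Like (1), these results concern the oracle. We make no claim about $K$-fold cross-validation, since two penalties whose difference tends to zero can still select different supports.

## 5 Application to graphical models

In this section $\kappa$ is the condition number of $\Sigma$, and each node uses its own oracle penalty.

### 5.1 Undirected graphs

Regress each node on all the others, and let $s_j$ be the degree of node $j$. Corollary 2 bounds the probability that all neighborhoods are correct. Theorem 3 bounds the number of mistakes from below.

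**Corollary 5.** *Let $D=\{j:C\kappa\le s_j\le(p-1)/2\}$. For every $n$, with probability at least $1-C/p$, any choice of oracle penalties produces at least $(c/\kappa)\sum_{j\in D}s_j$ errors in the estimated neighborhoods.*

*Proof.* By (2), $e^{-\Lambda/8}\le Cp^{-2}$ when $k\ge32$ and $s\le m$. Apply a union bound over $D$. ∎

### 5.2 Directed acyclic graphs

Suppose $X_j=\sum_{i<j}\beta_{ij}X_i+\varepsilon_j$, with independent Gaussian errors and known ordering. Let $s_j$ be the number of parents of $j$, and regress each node on its predecessors.

**Corollary 6.** *For each fixed model,*
$$\limsup_{n\to\infty}\Pr(\text{the DAG is recovered})\le\prod_{j=2}^p\binom{j-1}{s_j}^{-3/(8\kappa)}.$$

*Proof.* Nodes with $s_j\in\{0,j-1\}$ contribute the factor one. For any other node, Appendix C shows that recovery agrees, up to vanishing probability, with the vector $(\mathbf X_i^\top\varepsilon_j/\sqrt n)_{i<j}$ lying in a fixed continuity set of its limit law. These vectors are uncorrelated across $j$ and jointly asymptotically normal. The limiting probabilities therefore multiply, and Theorem 4 and (2) apply. ∎

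## 6 Proof overview

On a fixed signed support, the Lasso moves along a line. We measure the penalty on this line by a normalized statistic $T$. Keeping the $m$ false neighbors out costs about $\psi(T/\sqrt k)^m$. For large $n$, the value of $T$ at the point of least risk is nearly standard normal. Balancing these two costs gives $\Lambda$.

Two difficulties remain: the signs are random, and the oracle may sit at a kink of the path.

**Case I: arbitrary $n$.** We pass to the piece of the path just below $\lambda_*$, where the penalty is at most the optimal one for that line. This avoids the kink at the price of one extra variable. We then sum over signs using two geometric facts. An ellipse crosses $s$ hyperplanes at most $2s$ times, and convexity of the $\ell_1$ norm places all strongly shrunken points in one half-space. The sum costs $O(s)$ instead of $2^s$. The argument applies to any candidate support, which gives Theorem 3. When $s<40\kappa$, the extra variable is too costly and we analyze the kink directly.

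**Case II: $n\gtrsim\kappa^2s\log(ep/s)$.** Both pieces next to the oracle are almost tangent to a level set of the risk. This confines the oracle to a short segment. The same count of signs then gives the sharp exponent.

## 7 Conclusion

The worst-case large-sample exponent for recovery by the prediction oracle is $\Lambda$, which is about $(s/\kappa)\log(p/s)$ in sparse, well-conditioned models. At least half of it survives at every sample size, up to a polynomial factor. We do not know whether the factor $1/2$ in Theorem 1(a), or the powers $\kappa^2$ in parts (b) and (c), can be improved.

## References

1. J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
2. M. Choudhury and D. Das. Asymptotic theory of $K$-fold cross-validation in Lasso and the validity of Bootstrap. arXiv:2507.12457.
3. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
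4. B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Ann. Statist.* 32, 2004.
5. K. Knight and W. Fu. Asymptotics for lasso-type estimators. *Ann. Statist.* 28, 2000.
6. C. Leng, Y. Lin and G. Wahba. A note on the Lasso and related procedures in model selection. *Statist. Sinica* 16, 2006.
7. Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190.
8. Z. Lyu, M. Kolar and B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822.
9. Z. Lyu, W. M. Tai, M. Kolar and B. Aragam. Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047.
10. J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. arXiv:1205.0079.
11. N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34, 2006.
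12. D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
13. W. Su, M. Bogdan and E. Candès. False discoveries occur early on the Lasso path. *Ann. Statist.* 45, 2017.
14. R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.* 7, 2013.
15. M. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2009.
16. L. Zhu and J. Jiang. A sharp boundary for cross-validated lasso penalties. arXiv:2612.48699.

## A Proof of Theorem 1

The lemmas stated here are proved in Appendix D.

We write $|\cdot|$ for the Euclidean norm and $\langle t\rangle=\sqrt{1+t^2}$. The symbols $Z$, $G$ and $\chi_d$ denote a standard normal scalar, a standard normal vector and a chi variable, independent unless stated otherwise. We often use

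$$\Pr(Z\ge|t|\chi_d)\le\mathbb Ee^{-t^2\chi_d^2/2}=\langle t\rangle^{-d}.\tag{3}$$

**Lemma 7.** *The function $\Lambda(a,b)$ is nondecreasing in each argument and homogeneous of degree one. With $J(a,b)=a\log(1+b/a)+b\log(1+a/b)$, we have $J(a,b)/2\le\Lambda(a,b)\le J(a,b)\le a+b$. Also $\Lambda(a,b)\sim a\log(b/a)$ as $b/a\to\infty$.*

This gives (2), since $J(k,m)\ge J(s,m)/\kappa$ and $J(s,m)\ge\log\binom{s+m}s$.

For a residual $r$, the KKT conditions are $\mathbf X_j^\top r=n\lambda\operatorname{sign}(\theta_j)$ on the support and $|\mathbf X_j^\top r|\le n\lambda$ off it. Almost surely, the solution is unique, has at most $n$ nonzero entries, and is continuous and piecewise linear in $\lambda$ with finitely many pieces [4, 14]. The next observation is essentially from [9].

**Lemma 8.** *Almost surely, for every $\lambda>0$, the support of a piece adjacent to $\lambda$ consists of $\hat S^\lambda$, with the same signs, and at most one further index.*

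**The line of a signed support.** Rescaling the response, or all predictors together, only reparametrizes the path. We may therefore assume $I\preceq\Gamma\preceq\kappa I$.

Fix a set $E$ of size $1\le\ell\le n$, and put $N=n-\ell+1$. Write the population regression on $E$ as $y=\mathbf X_E\theta^E+\varepsilon$, scaled to have residual variance one. With $W=\mathbf X_E\Gamma_E^{-1/2}$, the matrix $[W,\varepsilon]$ is standard Gaussian. A vector $\theta$ supported on $E$ has risk $1+|\delta|^2$, where $\delta=\Gamma_E^{1/2}(\theta_E-\theta^E)$. The $\ell$ hyperplanes $\{\theta_i=0\}$ cut $\delta$-space into open cells $O_q$, indexed by $q\in\{\pm1\}^E$.

For each $q$, let $u=\Gamma_E^{-1/2}q$ and $\hat u=u/|u|$. Then $\ell/\kappa\le|u|^2\le\ell$. Choose orthonormal coordinates $\delta=(t,\delta_2)$ with first axis $\hat u$, and split $W=[W_1,W_2]$ accordingly. For $z\in\mathbb R^n$, let $\bar z\in\mathbb R^N$ be the coordinates of its projection on $\operatorname{col}(W_2)^\perp$ in an orthonormal basis. With $W_2^+$ the pseudoinverse, put

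$$w=\bar W_1,\qquad g=W_2^+W_1,\qquad h=W_2^+\varepsilon .$$

The vectors $w,\bar\varepsilon$ are independent standard Gaussians, and are independent of $(W_2,g,h)$.

The KKT equations on $E$ read $W^\top r=n\lambda u$. Their solutions form the line

$$\delta_q(t)=(t,h-tg),\qquad \bar r=\bar\varepsilon-tw,\qquad n\lambda|u|=w^\top\bar r.\tag{4}$$

Thus $t$ increases as $\lambda$ decreases. Define $T_q(t)=w^\top\bar r/|\bar r|$, with $0/0=0$. It is nonincreasing, because $t\mapsto|\bar r|$ is convex. For $\lambda>0$, the remaining KKT conditions are

$$|\mathbf X_j^\top r|/|r|\le T_q(t)/|u|,\qquad j\notin E.\tag{5}$$

Let $t_q^\circ$ minimize $|\delta_q(t)|$, and set
$$t_q=\inf\{t\ge t_q^\circ:\delta_q(t)\in O_q\},$$
with $\inf\emptyset=\infty$. The following lemma replaces the union bound over signs.

**Lemma 9.** *For all $x>0$ and $\tau\ge0$:*

(i) $\sum_q\Pr\big(t_q<\infty,\ T_q(t_q)\ge x\big)\le12\ell\,\Pr(\sqrt2\chi_3\ge x)$;

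(ii) $\sum_q\Pr\big(\delta_q(t)\in O_q\text{ for some }|t|\le\tau\big)\le6\ell\langle\tau\rangle^N$.

The next lemma controls the inactive variables along a whole line.

**Lemma 10.** (i) *Let $\Pi\subseteq\mathbb R^n$ be a subspace of dimension at most two. Let $V_1,\dots,V_M\in\mathbb R^n$ be jointly Gaussian, with any means and joint covariance $\succeq I$. Then*
$$\Pr\big(\exists v\in\Pi:\ |v|=1,\ \max_j|V_j^\top v|\le x\big)\le M\psi(x)^{M-1}.$$

(ii) *Let $\Xi\in\mathbb R^M$ be Gaussian with covariance $\succeq I$. For fixed $\alpha\in\mathbb R^M$ and $\eta\in(0,1)$,*
$$\Pr\big(\exists\beta\in\mathbb R:\ \|\Xi+\beta\alpha\|_\infty\le x\big)\le\frac2\eta\,\psi((1+\eta)x)^{M-1}.$$

### A.1 Part (a)

Let $\mathcal A_E$ be the event that some Lasso solution has support $E$, some signs $q$, and $t\ge t_q^\circ$. For $|E|>n$, take $\mathcal A_E$ to be empty. We claim that if $m_E:=p-1-|E\cup S|\ge2$, then

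$$\Pr(\mathcal A_E)\le Cp^4e^{-\Lambda_E},\qquad \Lambda_E=\Lambda\Big(\frac{\ell}{2\kappa},\,m_E-1\Big).\tag{6}$$

At such a solution, $t\ge t_q$, so $0<T_q(t)\le T_q(t_q)$. Condition on $(\mathbf X_{E\cup S},y)$. For each $q$, the residuals on the line (4) lie in a fixed subspace of dimension at most two. The $m_E$ remaining columns are jointly Gaussian with covariance $\succeq I$, since they are independent of $y$ given $\mathbf X_{E\cup S}$.

Apply Lemma 10(i) to (5), and then integrate the tail bound of Lemma 9(i). This gives

$$\Pr(\mathcal A_E)\le12\ell\, m_E\,\mathbb E\,\psi\big(\sqrt{2\kappa/\ell}\,\chi_3\big)^{m_E-1}\le12p^2\,\mathbb E\min\{1,e^{\chi_3^2/2-\Lambda_E}\}.$$

Splitting at $\chi_3^2=2\Lambda_E$ bounds the last expectation by $C(1+\Lambda_E)^{3/2}e^{-\Lambda_E}$. Since $\Lambda_E\le p$, this proves (6).

Now let $\lambda_*$ be an oracle penalty with nonempty support. The risk cannot fall as $\lambda$ decreases from $\lambda_*$. Hence $t\ge t_q^\circ$ on the piece just below $\lambda_*$. By Lemma 8,

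$$\mathcal A_E\text{ holds for some }E\supseteq\hat S^{\lambda_*}\text{ with }|E\setminus\hat S^{\lambda_*}|\le1.\tag{7}$$

If $\hat S^{\lambda_*}=S$, there are $m+1$ possible sets $E$. For $m\ge4$, each has $\Lambda_E\ge\Lambda(k/2,m/2)=\Lambda/2$, and (a) follows. For $m\le3$, Lemma 7 gives $e^{\Lambda/2}\le Cp^{3/2}$, so (a) is trivial.

### A.2 Part (b)

Here $p\le3m$. If $k\ge40$, then (2) gives $p^5\le Ce^{\Lambda/4}$. Part (a) yields $P_n\le Ce^{-\Lambda/4}$, and (2) gives the first bound.

From now on in this appendix, take $E=S$. For $j\notin S$, write

$$\mathbf X_j=Wb_j+\sigma_jz_j,\qquad |b_j|^2\le\kappa,\quad\sigma_j\ge1.\tag{8}$$

Each $z_j$ is standard Gaussian. The family $(\sigma_jz_j)_j$ has joint covariance $\succeq I$ and is independent of $(W,\varepsilon)$.

**Lemma 11.** *For each $q$ and $x>0$, the probability that some oracle solution has support $S$, signs $q$ and $T_q(t)>x$ is at most $Ce^{-cx^2/\kappa}$.*

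Let $k<40$. We may assume $m\ge2$. Take $x=\sqrt{k\log m}$. Use Lemma 11 when $T_q>x$, and Lemma 10(i) with (5) otherwise. Summing over signs,

$$P_n\le2^s\Big(Cm^{-cs/\kappa^2}+m\,\psi(\sqrt{\log m})^{m-1}\Big).$$

The last term in parentheses is at most $me^{-cm^{1/3}}\le C/m$. Since $s/\kappa^2<40$, the second bound follows.

### A.3 Part (c)

Let $\mathcal E_\rho$ be the event that, for every $j\notin S$, the matrix $n^{-1}[W,z_j,\varepsilon]^\top[W,z_j,\varepsilon]$ is within $\rho$ of the identity in operator norm. The following is a quantitative form of the near-tangency idea of [9].

**Lemma 12.** *Let $\rho\le1/(24\sqrt\kappa)$. On $\mathcal E_\rho$, every oracle solution with support $S$ has $|\delta|\le5\rho$ and $|t|\le15\sqrt\kappa\rho^2$.*

Put $H=s\log(ep/s)$. Then $\log p\le H$, and Lemma 7 gives $cH/\kappa\le\Lambda\le H$.

The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [3]. A union bound therefore gives $\Pr(\mathcal E_\rho^c)\le2e^{-H}$ for $\rho=C\sqrt{H/n}$. Set $\tau=15\sqrt\kappa\rho^2$. The assumption on $n$ ensures

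$$\rho\le\frac{\eta}{24\sqrt\kappa},\qquad n\tau^2\le\eta^2\Lambda.$$

Fix $q$. Write $\bar\varepsilon=Zw/|w|+e_\perp$ with $e_\perp\perp w$, so that $Z$ is standard normal. For $j\notin S$, put
$$\Xi_j=\bar{\mathbf X}_j^\top e_\perp/|e_\perp|,\qquad \alpha_j=\bar{\mathbf X}_j^\top w/|w|.$$
On $\mathcal E_\rho$, we have $|w|^2\le(1+\rho)n$ and $|e_\perp|^2=\min_\delta|\varepsilon-W\delta|^2\ge(1-\rho)n$. By (4), $n\lambda=|w|(Z-t|w|)/|u|$.

On $\mathcal E_\rho$, recovery with signs $q$ therefore implies two events. The first is that $\delta_q(t)\in O_q$ for some $|t|\le\tau$. The second, obtained by dividing the KKT inequalities by $|e_\perp|$, is

$$\exists\beta:\quad\|\Xi+\beta\alpha\|_\infty\le(1+\eta)\frac{(Z+2\eta\sqrt\Lambda)_+}{\sqrt k}.$$

The first depends only on $(g,h)$, and the second only on $(w,\bar\varepsilon,(\bar z_j)_j)$. They are thus independent. Given $(w,\bar\varepsilon,\alpha)$, the vector $\Xi$ is Gaussian with covariance $\succeq I$. Lemmas 9(ii) and 10(ii) give

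$$P_n\le2e^{-H}+\frac{12s}\eta e^{\eta^2\Lambda/2}\,\mathbb E\,\psi(U)^{m-1},\qquad U=\frac{(1+\eta)^2(Z+2\eta\sqrt\Lambda)_+}{\sqrt k}.$$

Young's inequality gives $kU^2\le(1+\eta)^5(Z^2+4\eta\Lambda)$. Let $\vartheta=(1+\eta)^{-6}(m-1)/m$. By the definition of $\Lambda$, and because $\Lambda\le2m$,

$$\psi(U)^{m-1}\le\psi(U)^{\vartheta m}\le e^{\vartheta(kU^2/2-\Lambda)}\le\exp\Big(\frac{Z^2}{2(1+\eta)}+2-(1-8\eta)\Lambda\Big).$$

Since $\mathbb Ee^{Z^2/(2(1+\eta))}=\sqrt{(1+\eta)/\eta}$, we obtain $P_n\le C\eta^{-3/2}se^{-(1-9\eta)\Lambda}$. Replace $\eta$ by $\eta/9$. ∎

## B Proof of Theorem 3

Let $\epsilon\le1/4$ be a small universal constant, and assume $k\ge\max(128,1/\epsilon)$. If $|\hat S^{\lambda_*}\triangle S|\le\epsilon k$, then (7) holds for a set with $|E\triangle S|\le2\epsilon k$. Such a set has $|E|\ge s/2$ and $m_E-1\ge m/4$. Hence $\Lambda_E\ge\Lambda/4$.

There are at most $(em/(\epsilon k))^{2\epsilon k}$ such sets. By (2) and $m\ge k$, this number is at most $e^{\Lambda/16}$ when $\epsilon$ is small. Also $p^4\le Ce^{\Lambda/16}$, since $k\ge128$. Summing (6) proves the first claim.

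For the second claim, put $k'=s/(2\kappa+1)$, which lies between $k/3$ and $k/2$. The number of sets with $|E\triangle S|\le\gamma k'+1$ is at most $\exp((\gamma+o(1))k'\log(m/k))$. Each eventually has $|E|/(2\kappa)\ge k'-1$ and $m_E-1\ge m/2$. By Lemma 7,
$$\Lambda_E\ge(1-o(1))k'\log(m/k).$$
Since $\log p=o(k\log(m/k))$, the sum of the bounds (6) tends to zero. ∎

## C Proof of Theorem 4

We use the local scaling $\lambda=l/\sqrt n$ of [5]. Take $E=S$ and $q=\operatorname{sign}(\theta^*_S)$. Put

$$G_n=\frac{W^\top\varepsilon}{\sqrt n},\quad Z_n=\hat u^\top G_n,\quad l_n=\frac{Z_n}{|u|},\quad \xi_n=\Big(\frac{\sigma_jz_j^\top\varepsilon}{\sqrt n}\Big)_{j\notin S},\quad D_n=l_n-\|\xi_n+l_na\|_\infty .$$

The pair $(Z_n,\xi_n)$ converges in law to $(Z,\xi)$, and the limit of $D_n$ has no atom at zero. It suffices to show that recovery agrees with $\{D_n>0\}$ up to vanishing probability. On the line (4), uniformly for bounded $l$,

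$$\sqrt n\,\delta=G_n-lu+o_P(1),\qquad \mathbf X_{S^c}^\top r/\sqrt n=\xi_n+la+o_P(1).\tag{9}$$

**Necessity.** The event $\mathcal E_\rho$ holds with $\rho=O_P(n^{-1/2})$. On the recovery event, Lemma 12 gives $|\delta|=O_P(n^{-1/2})$ and $t=O_P(n^{-1})$. The signs are therefore $q$, except with vanishing probability. The equation $W^\top r=n\lambda u$ gives $\sqrt n\lambda_*=l_n+o_P(1)$. Then (9) and the KKT inequalities give $D_n\ge-o_P(1)$.

**Sufficiency.** Fix $\epsilon>0$ and work on $\{D_n>\epsilon\}$, discarding events of vanishing probability. By (9), the line is the Lasso path for $l$ in an interval of fixed positive radius around $l_n$. Its point of least risk has $l=l_n+o_P(1)$ and
$$n(R-1)=|G_n|^2-Z_n^2+o_P(1).$$

Consider any penalty with no greater risk. Uniformly over such penalties, $\Delta=\sqrt n(\hat\theta^\lambda-\theta^*)=O_P(1)$, so the signs on $S$ are $q$. The KKT equations on $S$ give $\Gamma_S^{-1/2}(\Gamma\Delta)_S=G_n-lu+o_P(1)$. Therefore

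$$n(R-1)=\Delta^\top\Gamma\Delta\ge|\Gamma_S^{-1/2}(\Gamma\Delta)_S|^2=|G_n|^2-Z_n^2+|u|^2(l-l_n)^2+o_P(1).$$

This forces $l=l_n+o_P(1)$, so the competing solution lies on the line. The point of least risk on the line is thus the global minimizer, and it has support $S$. Letting $\epsilon\downarrow0$ proves the limit formula.

**Bounds on the limit.** The covariance of $\xi$ is $\succeq I$, so $\xi$ is a standard Gaussian vector plus an independent Gaussian vector. Condition on the latter and on $Z$. An interval of length $2x$ has standard normal mass at most $\psi(x)$, and $|u|^2\ge k$. This gives the upper bound $\Psi$. For the stated diagonal $\Gamma$, we have $a=0$, $|u|^2=k$ and $\xi$ standard, so equality holds.

Let $x$ attain $\Lambda$. Then $kx^2\le2\Lambda$, and
$$\Psi\ge\Pr(Z\ge\sqrt kx)\,\psi(x)^m\ge c(1+\Lambda)^{-1/2}e^{-\Lambda}.$$
Finally, $\psi^m\le\psi^{3m/4}$ gives $\Psi\le\mathbb E[e^{3Z^2/8-3\Lambda/4};Z>0]=e^{-3\Lambda/4}$. ∎

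## D Omitted proofs

### D.1 Proof of Lemma 7

Monotonicity and homogeneity follow from the definition. The square $[-x,x]^2$ lies between the discs of radii $x$ and $\sqrt2x$. Hence
$$1-e^{-x^2/2}\le\psi(x)^2\le1-e^{-x^2}.$$
Since $J(a,b)=\min_{0<z<1}\{-a\log z-b\log(1-z)\}$, we get $J(a/2,b/2)\le\Lambda(a,b)\le J(a,b/2)$. This gives the inequalities and the upper asymptotic bound.

For the lower asymptotic bound, fix $\epsilon\in(0,1)$. If $x^2\ge2(1-\epsilon)\log(b/a)$, then $ax^2/2\ge(1-\epsilon)a\log(b/a)$. Otherwise, for large $b/a$,
$$-b\log\psi(x)\ge b(1-\psi(x))\ge a(b/a)^{\epsilon/2}.\qquad∎$$

### D.2 Proof of Lemma 8

By continuity, nonzero coordinates keep their signs near $\lambda$, and any new index satisfies $|\mathbf X_j^\top r|=n\lambda$ at $\lambda$. So it suffices to exclude two inactive indices $j,j'$ satisfying this equality together.

Fix a signed support $(E,q)$. Along its line, $\mathbf X_j^\top r\mp n\lambda$ is affine in $\lambda$, with slope $n(\mathbf X_j^\top\mathbf X_E(\mathbf X_E^\top\mathbf X_E)^{-1}q\mp1)$. This slope is almost surely nonzero, so the root is determined by $(\mathbf X_E,\mathbf X_j,y)$. Given these, $\mathbf X_{j'}$ is a nondegenerate Gaussian vector. It satisfies its own equality at a positive root with probability zero. Take a finite union. ∎

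### D.3 Proof of Lemma 9

We first prove (ii), together with

$$\sum_q\Pr(t_q\le-\tau)\le6\ell\langle\tau\rangle^{-N}\quad(\tau>0),\qquad \sum_q\mathbb E\big[\langle t_q\rangle^{-N};t_q<\infty\big]\le6\ell.\tag{10}$$

For $\ell=1$ these are trivial, since $t_q^\circ=0$. Let $\ell\ge2$. If $t_q$ is finite, then either $t_q=t_q^\circ$ and $\delta_q(t_q)\in O_q$, or $\delta_q(t_q)\in\partial O_q$. We count these two kinds of points separately.

**Step 1: distributions.** Given $W_2$, the vectors $g,h$ are independent $\mathcal N(0,A^{-1})$, where $A=W_2^\top W_2$. We use a standard fact. If $A$ is $d\times d$ Wishart with $n'$ degrees of freedom and scale $M$, the mixture $\mathcal N(0,A^{-1})$ is the law of $M^{-1/2}G/\chi_{n'-d+1}$. Given $h$, our matrix $A$ is Wishart with $n+1$ degrees of freedom and scale $(I+hh^\top)^{-1}$. Hence

$$h\overset d=G/\chi_{N+1},\qquad g\mid h\ \overset d=\ (I+hh^\top)^{1/2}G/\chi_{N+2}.\tag{11}$$

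The same holds after any orthogonal transformation of the pair $(g,h)$.

**Step 2: one half-space.** Let $F(\delta)=\|\theta^E+\Gamma_E^{-1/2}\delta\|_1$. Let $K_\tau$ be the union of those sublevel sets of $F$ that miss the open ball of radius $\tau$ about the origin. It is a nested union of convex sets, so it is convex. It therefore lies in a half-space at distance $\tau$ from the origin.

Suppose $\delta\in\overline{O_q}$ and $\hat u^\top\delta\le-\tau$. The vector $u$ is a subgradient of $F$ at $\delta$, so $F(\delta')\le F(\delta)$ implies $\hat u^\top\delta'\le-\tau$. Thus $\delta\in K_\tau$, whatever $q$ is.

**Step 3: stationary points.** Put $\dot\delta=(1,-g)$. The point $\delta_q(t_q^\circ)$ is the projection of $(0,h)$ on $\dot\delta^\perp$. Given $g$, the vector $(0,h)$ is $1/\chi_{N+2}$ times a centered Gaussian with covariance $I-\hat u\hat u^\top+(0,g)(0,g)^\top$. The vectors $\hat u$ and $(0,g)$ differ by $\dot\delta$, so their projections agree. Therefore

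$$\delta_q(t_q^\circ)\mid g\ \overset d=\ P_{\dot\delta^\perp}G/\chi_{N+2}.\tag{12}$$

Take independent $G,G'\in\mathbb R^\ell$ and form the ellipse $\{(G\cos\varphi+G'\sin\varphi)/\chi_{N+2}\}$. Almost surely it meets each hyperplane at most twice, so it visits at most $2\ell$ cells. By Step 2, it meets $K_\tau$ with probability at most $\Pr(\chi_2\ge\tau\chi_{N+2})\le\langle\tau\rangle^{-N}$.

For fixed $\dot\delta$, choose $\varphi$ as a function of $(\dot\delta^\top G,\dot\delta^\top G')$ so that the corresponding point is orthogonal to $\dot\delta$. This point has the law (12). Thus $\Pr(\delta_q(t_q^\circ)\in B)\le\Pr(\text{the ellipse meets }B)$ for every Borel set $B$. Summing over cells,

$$\sum_q\Pr(\delta_q(t_q^\circ)\in O_q)\le2\ell,\qquad \sum_q\Pr(\delta_q(t_q^\circ)\in O_q\cap K_\tau)\le2\ell\langle\tau\rangle^{-N}.\tag{13}$$

The same argument with $\hat u$ and $\chi_{N+1}$ gives

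$$\sum_q\Pr(\delta_q(0)\in O_q)\le2\ell.\tag{14}$$

**Step 4: a reference measure on each wall.** Let $\pi$ be the density of $G/\chi_N$ in $\mathbb R^\ell$. Its one-dimensional marginals are $\pi_1(t)=\pi_1(0)\langle t\rangle^{-N-1}$. Given one coordinate $t$, the others have the law of $\langle t\rangle G/\chi_{N+1}$. By (11), the density of $h-tg$ at $\delta_2$ is therefore $\pi(t,\delta_2)/\pi_1(t)$.

Let $L=\{\nu^\top\delta=b\}$, with $|\nu|=1$, be one of the $\ell$ hyperplanes. Let $\mu_L$ have density $\langle b\rangle\pi(\delta)/\pi_1(0)$ with respect to surface measure on $L$. It equals $\langle b\rangle^{-N}$ times the conditional law of $\pi$ on $L$, and it does not depend on $q$. We have

$$\mu_L(L)\le1,\qquad\mu_L(K_\tau)\le\langle\tau\rangle^{-N}.\tag{15}$$

The second bound is immediate if $|b|\ge\tau$. Otherwise, $K_\tau\cap L$ is convex and at distance at least $\sqrt{\tau^2-b^2}$ from $b\nu$. By (3), its conditional probability is at most
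$$\big(1+(\tau^2-b^2)/\langle b\rangle^2\big)^{-N/2}=(\langle b\rangle/\langle\tau\rangle)^N.$$

**Step 5: wall crossings.** Given $g$, the map $L\ni(t,\delta_2)\mapsto h=\delta_2+tg$ has Jacobian $|\nu^\top\dot\delta|$. So the point where the line $\delta_q$ meets $L$ has surface density

$$\frac{\pi(\delta)}{\pi_1(t)}\,\mathbb E\big[\,|\nu^\top\dot\delta|\ \big|\ h-tg=\delta_2\big].\tag{16}$$

Restricting to $t\ge t_q^\circ$ inserts the indicator of $\delta^\top\dot\delta\ge0$ into the expectation.

For fixed $t$, put $\tilde h=(h-tg)/\langle t\rangle$ and $\tilde g=(g+th)/\langle t\rangle$. Then
$$\langle t\rangle^2\dot\delta=t\delta+\hat u-\langle t\rangle(0,\tilde g).$$
Apply (11) to $(\tilde g,\tilde h)$, and write $\nu=(\nu_1,\nu_2)$. Given $\delta_2$,

$$\langle t\rangle^2\,\delta^\top\dot\delta=t(1+|\delta|^2)+|\delta_2|\sqrt{1+|\delta|^2}\;Z_1/\chi,\tag{17}$$

$$\langle t\rangle^2\,\nu^\top\dot\delta=(tb+\nu_1)+\sqrt{\langle t\rangle^2|\nu_2|^2+(b-t\nu_1)^2}\;Z_2/\chi .$$

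Here $\chi=\chi_{N+2}$, and $Z_1,Z_2$ are jointly Gaussian standard normals independent of $\chi$. The squares of the two coefficients in the last display sum to $\langle t\rangle^2\langle b\rangle^2$. Hence
$$|\nu^\top\dot\delta|\le\frac{\langle b\rangle}{\langle t\rangle}\Big(1+\frac{|Z_2|}\chi\Big).$$
Since $\mathbb E\chi^{-1}\le1$, the law (16) is dominated by $2\langle t\rangle^N\mu_L$.

If $t<0$ and $\delta^\top\dot\delta\ge0$, then (17) forces $Z_1\ge|t|\chi$. For $x\ge0$, splitting $Z_2$ into a multiple of $Z_1$ and an independent part gives $\mathbb E[|Z_2|;Z_1\ge x]\le e^{-x^2/2}$. Therefore

$$\mathbb E\Big[1+\frac{|Z_2|}\chi;\ Z_1\ge|t|\chi\Big]\le\mathbb E\big[(1+\chi^{-1})e^{-t^2\chi^2/2}\big]=\langle t\rangle^{-N-2}+\langle t\rangle^{-N-1}\mathbb E\chi^{-1}\le2\langle t\rangle^{-N}.$$

So the crossing law restricted to $t_q^\circ\le t<0$ is dominated by $2\mu_L$.

Up to a null set, the faces $\partial O_q\cap L$ cover $L$ exactly twice. Sum over $q$ and the $\ell$ walls, using Step 2 and (15). Boundary points contribute at most $4\ell\langle\tau\rangle^{-N}$ and $4\ell$ to the two sums in (10). Together with (13), this proves (10).

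Likewise, the expected total number of boundary crossings with $|t|\le\tau$ is at most $4\ell\langle\tau\rangle^N$. A line that visits $O_q$ for some $|t|\le\tau$ either has such a crossing or has $\delta_q(0)\in O_q$. With (14), this proves (ii).

**Step 6: the tail of $T_q$.** The function $T_q(\cdot)$ is independent of $t_q$. For fixed $t$, rotating the pair $(w,\bar\varepsilon)$ gives
$$T_q(t)\overset d=(Z-t\chi_N)/\langle t\rangle.$$
For $t\ge0$, it follows that
$$\Pr(T_q(t)\ge x)\le\Pr(Z\ge x+t\chi_N)\le\Pr(Z\ge x)\langle t\rangle^{-N}.$$
By (10), the terms with $t_q\ge0$ contribute at most $6\ell\Pr(Z\ge x)$.

The probability $\Pr(T_q(-\tau)\ge x)$ is nondecreasing in $\tau$ and does not depend on $q$. By (10), the terms with $t_q<0$ contribute at most $6\ell\Pr(T_q(-\tilde\tau)\ge x)$, where $\tilde\tau$ is independent with tail $\langle\tau\rangle^{-N}$. The variable $B=\tilde\tau^2/(1+\tilde\tau^2)$ is $\operatorname{Beta}(1,N/2)$, so $B\chi_{N+2}^2\overset d=\chi_2^2$. Thus $T_q(-\tilde\tau)$ is stochastically dominated by $|Z|+\chi_2$, and hence by $\sqrt2\chi_3$. Adding the two contributions proves (i). ∎

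### D.4 Proof of Lemma 10

By conditioning on an independent Gaussian summand, we may assume identity covariance and arbitrary means.

(i) Dimension one is immediate. In dimension two, identify $v$ with $-v$. Each constraint then defines a nonempty closed arc of a circle. Let $v_j$ be the initial endpoint of the $j$th arc, or a fixed point if that arc is the whole circle. If the arcs intersect, their intersection contains some $v_j$. Given $V_j$, the other $M-1$ constraints hold at $v_j$ independently, each with probability at most $\psi(x)$.

(ii) The case $\alpha=0$ is immediate. Otherwise, condition on $\Xi_j$ for an index maximizing $|\alpha_j|$. This confines $\beta$ to an interval of length $2x/\|\alpha\|_\infty$. Choose $\lceil1/\eta\rceil$ points so that each such $\beta$ is within $\eta x/\|\alpha\|_\infty$ of one of them. At that point, the other $M-1$ coordinates must be at most $(1+\eta)x$ in absolute value. Apply a union bound. ∎

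### D.5 Proof of Lemma 11

We may assume $x\ge4$. If $N<x^2/4$, then $T_q\le|w|$ and $\Pr(|w|>x)\le e^{-x^2/8}$. So assume $N\ge x^2/4$, and put $\tau=x/(4\sqrt N)\le1/2$.

If the oracle has $t\ge-\tau$, then $T_q(-\tau)>x$. By Step 6 of D.3, this has probability at most $\Pr(Z>x/2)+\Pr(\chi_N>2\sqrt N)\le2e^{-x^2/8}$.

If $t<-\tau$ and the piece just below $\lambda_*$ has support $S$, then $t_q^\circ<-\tau$. This is impossible for $s=1$. For $s\ge2$, (12) and (3) bound its probability by $\langle\tau\rangle^{-N}\le e^{-cx^2}$.

It remains to treat $t<-\tau$ when one index $j$ enters at $\lambda_*$.

**The entering variable.** Condition on $(w,\bar\varepsilon)$, and let $\Pi$ be their span. We may assume $|w|\le2\sqrt N$, at a cost of $e^{-N/2}$. By (8), the KKT inequalities for $v=\bar r/|\bar r|$ are

$$\gamma_j^-\,w^\top v\le\bar z_j^\top v\le\gamma_j^+\,w^\top v,\qquad \gamma_j^\pm=\frac{\pm|u|^{-1}-b_j^\top\hat u}{\sigma_j},\qquad|\gamma_j^\pm|\le2\sqrt\kappa.\tag{18}$$

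Fix $(j,\pm)$. Write $\gamma=\gamma_j^\pm$ and $V=\bar z_j-\gamma w$. Let $v$ be the unit vector in $\Pi$ with $V^\top v=0$ and $w^\top v>0$. Let $\mathcal F_{j\pm}$ be the event that all inequalities (18) hold at this $v$.

Almost surely, at most two of the events $\mathcal F_{j\pm}$ occur. Indeed, on the line $\{z\in\Pi:w^\top z=1\}$, the inequalities define half-lines with distinct endpoints, and their intersection is an interval. Thus

$$\sum_{j,\pm}\Pr(\mathcal F_{j\pm})\le2.\tag{19}$$

Let $v'$ be $v$ rotated by a right angle in $\Pi$. Write $V=\varrho v'+z_\perp$ with $z_\perp\perp\Pi$. Put $\omega=\gamma w^\top v'$ and $\xi'=\bar z_j^\top v'=\varrho+\omega$. Polar coordinates show that, given $v$, the density of $\xi'$ is proportional to $|\xi'-\omega|e^{-\xi'^2/2}$. By Cauchy–Schwarz and $\mathbb E|Z-\omega|\ge c\langle\omega\rangle$,
$$\Pr(|\xi'|>z\mid v)\le Ce^{-z^2/4}.$$
Also, $|z_\perp|$ is an independent $\chi_{N-2}$ variable.

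Given $v$, the event $\mathcal F_{j\pm}$ is independent of $(\xi',z_\perp)$. This is because each $\bar z_i$ is a multiple of $\bar z_j$ plus a vector independent of $\bar z_j$, while $\bar z_j^\top v=\gamma w^\top v$. By (19), outside an event of probability $Ce^{-cN/\kappa}$, every $\mathcal F_{j\pm}$ that occurs therefore has
$$|\xi'|\le\tfrac1{20}\sqrt{N/\kappa},\qquad|z_\perp|^2\ge N/2 .$$
Then $|\varrho|\le5\sqrt{\kappa N}$, and

$$A_1:=V^\top\bar z_j=|z_\perp|^2+\varrho\xi'\ge N/4,\qquad \zeta:=\frac{V^\top w}{A_1}\ \text{ satisfies }\ |\zeta|\le40\sqrt\kappa.\tag{20}$$

**The risk beyond the kink.** On the piece with support $S\cup\{j\}$, write the residual as $\varepsilon-\alpha W_1-\beta z_j-W_2\delta_2$. The risk is $1+\alpha^2+\beta^2+|\delta_2|^2$. With $f=W_2^+z_j$, the KKT equations give
$$\delta_2=h-\alpha g-\beta f,\qquad V^\top(\bar\varepsilon-\alpha w-\beta\bar z_j)=0.$$

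So $(\alpha,\beta)$ moves from $(t,0)$ parallel to $(1,-\zeta)$. In that direction, $n\lambda|u|=w^\top\bar r$ has derivative
$$-\big(|V|^2|w|^2-(V^\top w)^2\big)/A_1<0.$$
It is thus the direction of decreasing $\lambda$, and optimality of $\lambda_*$ requires

$$t-\delta_2^\top g+\zeta\,\delta_2^\top f\ge0.\tag{21}$$

For $s=1$, this contradicts $t<0$. For $s\ge2$, condition on $(w,\bar\varepsilon,(\bar z_i)_i)$. This fixes $t$ and $\zeta$, and leaves $g,h,f$ independent $\mathcal N(0,(W_2^\top W_2)^{-1})$ given $W_2$.

The calculation of (17) now applies with $\tilde g$ replaced by $\tilde g-\zeta\langle t\rangle f$. This multiplies its random term by $\sqrt{1+\zeta^2\langle t\rangle^2}$. For $t<-\tau$ and $\zeta$ as in (20), the conditional probability of (21) is therefore at most

$$\Pr\Big(\frac Z{\chi_{N+2}}\ge\frac{|t|}{\sqrt{1+\zeta^2\langle t\rangle^2}}\Big)\le\Big(1+\frac{c\tau^2}\kappa\Big)^{-N/2}\le e^{-cx^2/\kappa}.$$

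Sum over $(j,\pm)$ using (19). Since $N\ge x^2/4$, the discarded events also have probability at most $Ce^{-cx^2/\kappa}$. ∎

### D.6 Proof of Lemma 12

By Lemma 8, each piece adjacent to $\lambda_*$ has signed support $(E,q')$ with $S\subseteq E$, $|E|\le s+1$ and $q'_S=q$. Let $\hat\Gamma_E=\mathbf X_E^\top\mathbf X_E/n$ and $\Delta=\hat\theta^{\lambda_*}-\theta^*$. The corresponding one-sided derivative of $R/2$ is $-\Delta_E^\top\Gamma_E\hat\Gamma_E^{-1}q'$.

On $\mathcal E_\rho$, we have $\|\Gamma_E^{1/2}\hat\Gamma_E^{-1}\Gamma_E^{1/2}-I\|\le2\rho$. Also $\Delta_E^\top q'=|u|t$ and $|\Gamma_E^{-1/2}q'|\le\sqrt{s+1}$. Both one-sided derivatives are thus within $2\rho\sqrt{s+1}\,|\delta|$ of $-|u|t$. One is nonpositive and the other is nonnegative, so

$$|t|\le3\sqrt\kappa\,\rho\,|\delta|\le|\delta|/8.\tag{22}$$

The KKT equations give $\lambda u=W^\top\varepsilon/n-W^\top W\delta/n$, so $\lambda|u|\le\rho+2|\delta|$. Taking the inner product of that equation with $\delta$ yields
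$$|\delta|^2/2\le\rho|\delta|+(\rho+2|\delta|)\,|\delta|/8 .$$
Hence $|\delta|\le5\rho$, and (22) gives $|t|\le15\sqrt\kappa\rho^2$. ∎
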